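# Coupling Linear Bandits with Hypothetical Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contextual bandits are usually posed with martingale noise, while exact posterior sampling, exact confidence intervals and the sharpest regret bounds require Gaussian or independent noise. This paper reduces the general model to the Gaussian one. A recursive filter turns the observed rewards into hypothetical rewards for the same arms. Their joint law is close in total variation to that of a Gaussian bandit with the same parameter and $1+\epsilon$ times the variance bound. The noise law may be unknown, heavy-tailed and dependent on the whole history. With $q\ge2$ bounded moments and $\tilde O(dN)$ exceptional rounds, the coupling error is $\tilde O(\sqrt d\,N^{1-q/2})$, and a lower bound matches this rate. Hence $\tilde\Theta(d^{(q-1)/(q-2)})$ exceptional rounds are necessary and sufficient for $q>2$, while for $q=2$ the variance must grow by a factor $\tilde\Theta(\sqrt d)$. Consequences include $\tilde O(\sqrt{dT})$ regret under heavy-tailed martingale noise, and a Bayesian guarantee for uninflated Thompson Sampling that does not depend on the noise law.

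**Keywords:** linear contextual bandits, hypothetical rewards, coupling, Thompson Sampling, martingale noise.

## 1 Introduction

In a linear contextual bandit (LinCB), a learner repeatedly chooses one of $K$ vectors in $\mathbb R^d$ and observes a noisy linear function of its choice. The standard formulation requires only that the noise be centered and of bounded size given the past (Abbasi-Yadkori et al., 2011). Its variance and shape may react to earlier rewards.

Several basic tools need more. Linear Thompson Sampling (`LinTS`) samples from the true posterior only under Gaussian noise. It can have linear Bayesian regret when the noise is merely smaller than assumed (Hamidi and Bayati, 2020). The $\tilde O(\sqrt{dT})$ regret bounds for finitely many arms rest on sample splitting (Auer, 2002). That argument uses independence, because otherwise a withheld reward can affect later noise and, through it, later actions.

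Kim (2025) proposed constructing a hypothetical bandit that shares the unknown parameter and coupling it with the original bandit by resampling. The aim there is an error bound, free of $K$, in the norm of the Gram matrix of all arms. That bound cannot hold as stated. If $d=1$ and all $K$ contexts equal one, letting $K\to\infty$ would recover the parameter exactly from finitely many noisy rewards. No result of that paper is used here, but its proposal leads to a natural question. A coupling cannot add information. Can it keep the information and remove everything else that is unknown about the noise?

This paper answers the question up to logarithmic factors. The original bandit can be coupled online with one whose noise is independent and Gaussian, at an arbitrarily small relative cost in variance. The coupling works for every learner and takes $O(d^2)$ time per round, apart from polylogarithmic terms. Its remaining cost is a set of exceptional rounds in which the hypothetical reward is noisier. For sub-Gaussian noise, $\tilde O(d)$ such rounds suffice. Under a $q$-th moment bound the right number is $d^{(q-1)/(q-2)}$.

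Section 2 reviews earlier work and Section 3 states the problem. Section 4 constructs the filter. Section 5 gives the coupling theorem, the lower bound and the regret bounds. The remaining proofs are in Appendix A.

## 2 Related Literature

**Table 1.** Frequentist regret with $K$ arms and oblivious contexts, at unit noise scale. Powers of $\log K$ are hidden.

| Reference | Regret bound | Noise |
|---|---|---|
| Auer (2002); Chu et al. (2011); Li et al. (2019) | $\tilde O(\sqrt{dT})$ | independent, light-tailed |
| Abbasi-Yadkori et al. (2011) | $\tilde O(d\sqrt T)$ | martingale, sub-Gaussian |
| Foster and Rakhlin (2020) | $\tilde O(\sqrt{KdT})$ | martingale, bounded |
| Shao et al. (2018) | $\tilde O(d\sqrt T)$ | martingale, finite variance |
| **This work** | $\tilde O(\sqrt{dT}+d^{(q-1)/(q-2)})$ | martingale, $q>2$ moments |
| **This work** | $\tilde O(d^{3/4}\sqrt T+d)$ | martingale, finite variance |

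Table 1 compares regret bounds. Xue et al. (2020) extend the first row to heavy tails using Auer's independence argument. For bounded rewards, rounding to a Bernoulli variable restores independence, but it replaces the variance by the squared range. Jin (2026) studies adaptively chosen action sets, and Gopalan (2026) gives minimax optimal samplers for a fixed action set. The present result is a reduction that applies to all algorithms at once.

Gaussian approximation of whole experiments is the subject of Le Cam's theory. Grama and Nussbaum (2002) treat regression with independent observations from a known family. Lou, Bresler and Pananjady (2024) convert between specified families using signed kernels and rejection sampling, two devices that are also used below. Shomorony and Avestimehr (2013) show that Gaussian noise is the worst independent noise for communication networks. For multi-armed bandits, Gaussian approximations appear in Kuang and Wager (2024) and Praharaj et al. (2026). Here no likelihood is available, the design is adaptive, and the dependence on the dimension is sharp.

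Four other ideas are borrowed:

- McLeish (1974) proves the martingale central limit theorem with a product that is affine in each increment.
- Liu, Sah and Sawhney (2022) use random jumps that preserve a Gaussian law.
- Splitting a Gaussian observation into independent parts is used by Rasines and Young (2023) and Leiner et al. (2025).
- The trace potential in Section 5.1 comes from spectral sparsification (Lee and Sun, 2015).

## 3 Linear Contextual Bandit Problem

### 3.1 Notations

Write $\|x\|_V=\sqrt{x^\top Vx}$. The symbol $\mathcal N(m,D)$ denotes a Gaussian law or its density. For a signed measure, $\|\cdot\|_1$ is its total absolute mass. The notation $\tilde O$ hides powers of $1/\epsilon$ and of the logarithms of $d$, $K$, $T$, $1/\delta$ and $1+x_{\max}\theta_{\max}/\sigma$.

### 3.2 Problem Formulation

The contexts $X_{k,t}$, for $k\le K$ and $t\le T$, are fixed in advance and revealed round by round. They are arbitrary subject to $\|X_{k,t}\|_2\le x_{\max}$. Independently drawn contexts are covered by conditioning. The learner selects $a_t$ and observes
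$$Y_t=X_t^\top\theta_\star+\eta_t,\qquad X_t:=X_{a_t,t},\qquad \|\theta_\star\|_2\le\theta_{\max}.$$
Let $\mathcal F_t$ contain everything generated before $Y_t$, including $a_t$ and all internal randomness. For some $q\ge2$, assume
$$\mathbb E[\eta_t\mid\mathcal F_t]=0,\qquad \mathbb E[\eta_t^2\mid\mathcal F_t]\le\sigma^2,\qquad \mathbb E[|\eta_t|^q\mid\mathcal F_t]\le\nu^q. \tag{1}$$
The filter knows $T,\sigma,x_{\max},\theta_{\max}$. The regret is $R(T)=\sum_t\max_k(X_{k,t}-X_t)^\top\theta_\star$. The frequentist regret bounds also assume $|X_{k,t}^\top\theta_\star|\le1$.

A *hypothetical learner* chooses $X_t$ from the contexts, its own random seed, and hypothetical rewards $W_1,\dots,W_{t-1}$ supplied by the filter. It does not see the $Y_t$. Its *transcript* is the seed together with the $W_t$. The filter announces a variance $s_t^2$ that is a function of $X_1,\dots,X_t$.

Let $\mathbb P$ be the actual law. Let $\mathbb G$ be the law of the transcript in the Gaussian bandit
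$$W_t=X_t^\top\theta_\star+s_tZ_t,\qquad Z_t\ \text{i.i.d. }\mathcal N(0,1).$$
The goal is to make $\mathbb P$ close to $\mathbb G$ while $s_t\approx\sigma$ in almost every round.

## 4 Proposed Method

Fix $\epsilon,\delta\in(0,1]$ and $N\ge1$. Set
$$\gamma=\frac{\epsilon}{30},\qquad \Lambda\ge C_0\log\frac{2dT(1+x_{\max}\theta_{\max}/\sigma)}{\delta},\qquad L=\Big(\frac\Lambda\gamma\Big)^{C_1},\qquad M=NL^6.$$
Here $\Lambda$ is an integer and $C_0,C_1$ are sufficiently large absolute constants. Whenever a fixed power of $\Lambda/\gamma$ is compared below with a positive power of $L$, the comparison holds by the choice of $C_1$.

### 4.1 A Hypothetical Estimator

Suppose one held an estimator $\vartheta\sim\mathcal N(\theta_\star,\Sigma)$ hidden from the learner. Gaussian rewards could be split off from it, with each split increasing $\Sigma$. The difficulty is to absorb a real reward, and so decrease $\Sigma$ again, without losing normality.

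Only the conditional mean of the reward is specified by the model. The update should therefore change the density of $\vartheta$ by an operator that is affine in the reward. Such an operator is not a Markov kernel when the reward is large.

The filter overcomes this by never drawing $\vartheta$. It stores a pair $(m,D)$ and regards $\vartheta$ as a future draw from $\mathcal N(m,D)$. The matrix $D$ is a reserve of noise that has not yet been added, and a signed update is paid for by reducing it. The intended invariant is
$$\mathbb E\big[\mathcal N(m,D)\mid\text{transcript}\big]\approx\mathcal N(\theta_\star,\Sigma),$$
where $\Sigma$ depends only on the played contexts.

In round $t$, normalize by
$$\tau_t=\max\{\sigma,\sqrt M\,\|X_t\|_{\Sigma_{t-1}}\},\qquad s_t^2=(1+\epsilon)\tau_t^2,\qquad x=X_t/\tau_t. \tag{2}$$
Put $\mu=x^\top\theta_\star$ and $\ell=\ell_t=x^\top\Sigma_{t-1}x$, so that $\ell\le1/M$. In each of the two steps below, the current values of $\Sigma$ and $D$ define
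$$v=\Sigma x,\qquad w=Dx,\qquad U=[\,v\ \ w\,]\in\mathbb R^{d\times2}.$$

### 4.2 Design of an Affine Update

Let $c=1-6\gamma$ and $J=[-\Lambda^2,\Lambda^2]$. The first lemma gives a measure that imitates a Gaussian of negative variance.

**Lemma 1.** *There is a symmetric signed measure $\kappa$ on $J$ with $\|\kappa\|_1\le2$ whose $n$-th moment equals the $n$-th derivative of $e^{-cz^2/2}$ at zero, for $0\le n\le\Lambda$.*

*Proof.* For polynomials $p$ of degree at most $\Lambda$, A. A. Markov's inequality gives $\sup_J|p'|\le\sup_J|p|$. The functional $p\mapsto\sum_n(-c/2)^np^{(2n)}(0)/n!$ therefore has norm at most $e^{1/2}<2$. The Hahn–Banach and Riesz theorems represent it by a signed measure of the same norm. Symmetrize this measure. ∎

By Carathéodory's theorem, $\kappa$ can be taken to have $O(\Lambda)$ atoms. With $c'=1+6\gamma$, define
$$\kappa_0(dj)=(1-3c'\Lambda^{-4})\,\delta_0(dj)+\tfrac32c'\Lambda^{-6}\mathbf 1_J(j)\,dj,\qquad \kappa_1(j)=(\kappa-\kappa_0)((-\infty,j]).$$
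Then $\kappa_0$ is a symmetric probability measure of variance $c'$. The function $\kappa_1$ is odd almost everywhere, vanishes outside $J$ and satisfies $|\kappa_1|\le3$. Integration by parts gives $\int j\kappa_1(j)\,dj=(c+c')/2=1$.

Let $\mathcal O_y$ be the operator on densities that moves $\vartheta$ to $\vartheta+jv$ with signed weight
$$\kappa_0(dj)+(y-x^\top\vartheta)\,\kappa_1(j)\,dj. \tag{3}$$
It preserves total mass and is affine in $y$.

**Lemma 2 (The update at the true mean).**

(a) *For $\Sigma=\Sigma_{t-1}$, $\ \|\mathcal O_\mu\mathcal N(\theta_\star,\Sigma)-\mathcal N(\theta_\star,\Sigma-cvv^\top)\|_1\le e^{-\Lambda}$.*

(b) *There is a Markov kernel $\mathcal M$, depending only on $(x,v,\mu)$, such that $\|(\mathcal O_\mu-\mathcal M)\mathcal N(m,D)\|_1\le e^{-\Lambda}$ whenever*
$$(x^\top m-\mu)^2\le8\Lambda\ell\quad\text{and}\quad x^\top Dx\le8\Lambda\ell. \tag{4}$$

The proof is in Appendix A.1. Part (b) prevents the signed operator from amplifying earlier errors.

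### 4.3 Realizing the Update by Resampling

Given a residual $r=y-x^\top m$, set
$$h=L(1+|r|),\qquad \varrho=L^{-5/2},\qquad C_r=\begin{pmatrix}c'-r^2&-1\\-1&0\end{pmatrix}.$$
On $\mathbb R^2$, let $\varphi=\mathcal N(0,h^2I)$ and $g=\mathcal N((r,0),h^2I+C_r)$. With $E_j(z)=\exp\{(jz_1-j^2/2)/h^2\}$, define
$$f(z)=\varphi(z)\Big[\int E_j(z)\,\kappa_0(dj)+\Big(r-\frac{z_2}{h^2}\Big)\int E_j(z)\,\kappa_1(j)\,dj\Big].$$
Let $\mathcal B$ be the disc $\|z\|_2\le2h\sqrt\Lambda$. The step **Absorb**$(r)$ is as follows.

- With probability $1-\varrho$, set $m^+=m+rv$ and $D^+=D+UC_rU^\top$.
- With probability $\varrho$, draw $z$ from the density proportional to $\{f-(1-\varrho)g\}\mathbf 1_{\mathcal B}$. Set $m^+=m+Uz$ and $D^+=D-h^2UU^\top$.
- In both cases, set $\Sigma^+=\Sigma-cvv^\top$.

The first branch matches two moments. The second is rare and corrects the rest of the distribution.

**Lemma 3 (Resampling).** *On $\mathcal B$ one has $|f/g-1|\le\varrho/2$. If $D\succ h^2UU^\top$, then for fixed $(m,D,y)$,*
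$$\big\|\mathbb E\,\mathcal N(m^+,D^+)-\mathcal O_y\mathcal N(m,D)\big\|_1\le4e^{-\Lambda}.$$

The proof is in Appendix A.2. By the first assertion, $z$ can be drawn by rejection sampling from $g$ with $O(1)$ expected trials.

### 4.4 Generating a Hypothetical Reward

Let $\omega=1+\epsilon-x^\top\Sigma x$. Draw independent $\zeta\sim\mathcal N(0,\omega)$ and $\zeta'\sim\mathcal N(0,4\gamma)$, and consider the Markov kernel
$$\vartheta\ \longmapsto\ (W,\vartheta^+)=\big(x^\top\vartheta+\zeta,\ \ \vartheta+(\zeta'-\zeta/\omega)v\big). \tag{5}$$
If $\vartheta\sim\mathcal N(\theta_\star,\Sigma)$, then $\operatorname{Cov}(\vartheta^+,W)=v-v=0$. Hence $W\sim\mathcal N(\mu,1+\epsilon)$ is independent of $\vartheta^+\sim\mathcal N(\theta_\star,\Sigma^+)$, where
$$\Sigma^+=\Sigma+(\omega^{-1}+4\gamma)vv^\top.$$

The step **Release** applies (5) to $\mathcal N(m,D)$ and draws only $W$. With $\bar\omega=\omega+x^\top Dx$, it draws $W\sim\mathcal N(x^\top m,\bar\omega)$ and updates $\Sigma$ as above. It then stores the conditional law of $\vartheta^+$ given $W$:
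$$m^+=m+\frac{W-x^\top m}{\bar\omega}(w-v),\qquad D^+=D+U\begin{pmatrix}4\gamma+\omega^{-1}-\bar\omega^{-1}&\bar\omega^{-1}\\ \bar\omega^{-1}&-\bar\omega^{-1}\end{pmatrix}U^\top. \tag{6}$$
This step involves no approximation.

### 4.5 The Gaussian Coupling Filter

**Algorithm 1.** Initialize $m=0$ and $D=\Sigma_0=e^{2\Lambda}\theta_{\max}^2I$. In round $t$:

1. Receive $X_t$ from the learner, play it, observe $Y_t$ and compute (2).
2. Clip $Y_t/\tau_t-x^\top m$ to $[-u_t,u_t]$, where $u_t=1/(2L^2\sqrt{\ell_t})$. Add an independent uniform $\xi_t\in\{-\sqrt\gamma,\sqrt\gamma\}$ and call the result $r_t$.
3. Run Absorb$(r_t)$ and then Release. Give $W_t=\tau_tW$ to the learner.

If $X_t=0$, only Release is run. If $D$ ceases to be positive definite, the filter outputs zeros from then on.

**Lemma 4 (Exceptional rounds).** *For every sequence of actions, $\Sigma_t\preceq\Sigma_{t-1}$ and $\sum_t\ell_t\le3d\Lambda/\gamma$. At most $dNL^7$ rounds have $\tau_t>\sigma$.*

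*Moreover, there is a set $\mathcal A$ of at most $dNL^7$ rounds, with a prescribed arm in each, that is computed online from the contexts alone. If these arms are played, then $\tau_t=\sigma$ for all $t\notin\mathcal A$, whichever arms are chosen there.*

The proof is in Appendix A.3. Under $\mathbb G$, the rounds outside $\mathcal A$ form an ordinary Gaussian bandit with oblivious contexts and variance $(1+\epsilon)\sigma^2$.

## 5 Coupling and Regret Analysis

**Theorem 5 (Coupling with a Gaussian bandit).** *Assume (1), and suppose that*
$$\Delta:=L^3\sqrt d\,(\nu/\sigma)^qN^{1-q/2}\le1.$$
*Then for every hypothetical learner and every event $F$ of its transcript,*
$$|\mathbb P(F)-\mathbb G(F)|\le\delta+\Delta\sqrt{\mathbb G(F)+\delta}. \tag{7}$$
*In all but $dNL^7$ rounds, $s_t^2=(1+\epsilon)\sigma^2$.*

The total variation distance is thus at most $\delta+2\Delta$. Events that are rare in the Gaussian bandit remain rare even when $\Delta=1$.

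If the noise is conditionally $O(\sigma)$-sub-Gaussian, then (1) holds for every $q$ with $\nu=O(\sigma\sqrt q)$. Taking $q$ logarithmic and $N$ a large constant multiple of $q$ gives $\Delta\le\delta$. In that case only $\tilde O(d)$ rounds are exceptional.

The rate in Theorem 5 is optimal up to logarithmic factors, even for independent noise and for procedures that see all the data in advance.

**Theorem 6 (Lower bound).** *Let $N\ge1$ be an integer and $T=4dN$. Let each round have one arm, with every standard basis vector appearing $4N$ times. Fix $s^2\le2\sigma^2$ and a set $\mathcal A$ of at most $dN$ rounds. Consider any randomized map from $(Y_t)_{t\le T}$ to $(W_t)_{t\notin\mathcal A}$. There are $\|\theta_\star\|_2\le\sigma$ and independent noise satisfying (1) for which the total variation distance between the output and $\bigotimes_{t\notin\mathcal A}\mathcal N(X_t^\top\theta_\star,s^2)$ is at least*
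$$c_0\min\big\{1,\ \sqrt d\,(\nu/(20\sigma))^qN^{1-q/2}\big\},$$
*where $c_0>0$ is an absolute constant.*

The proof is in Appendix A.4. For fixed $q>2$ and $\nu\asymp\sigma$, the two theorems show that a small constant error requires $\tilde\Theta(d^{(q-1)/(q-2)})$ exceptional rounds. For $q=2$ the error does not decrease with $N$. Noise of variance at most $\nu^2$ then requires a hypothetical variance of $\tilde\Theta(\sqrt d\,\nu^2)$.

**Theorem 7 (Regret bounds).**

(a) *Under (1) with fixed $q>2$, there is an algorithm with*
$$\mathbb ER(T)=\tilde O\Big(\sigma\sqrt{dT}+d+d^{\frac{q-1}{q-2}}(\nu/\sigma)^{\frac{2q}{q-2}}\Big).$$
*For $q=2$, there is an algorithm with $\mathbb ER(T)=\tilde O(\nu d^{3/4}\sqrt T+d)$.*

*In (b) and (c), let the noise be conditionally $O(\sigma)$-sub-Gaussian with conditional variance at most $\sigma^2$.*

(b) *Suppose an algorithm has worst-case expected regret $\bar R$ under independent $\mathcal N(0,(1+\epsilon)\sigma^2)$ noise. Run on the hypothetical rewards outside $\mathcal A$, it gives $\mathbb ER(T)\le\bar R+\tilde O(d)$.*

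(c) *Let $x_{\max}=1$ and $\theta_\star\sim\mathcal N(0,I)$, with the noise conditions holding given $\theta_\star$. Run uninflated `LinTS` with this prior on $(X_t,W_t,s_t^2)$, with no prescribed rounds. Its Bayesian regret is*
$$O\Big(\sigma\sqrt{dT\log(2KT)\log(1+T/\sigma^2)}\Big)+\tilde O(d).$$

The proof is in Appendix A.5. Part (b) says that Gaussian noise is the hardest case, up to the factor $1+\epsilon$ in variance and an additive term. Part (c) removes the sensitivity to the noise law found by Hamidi and Bayati (2020). It does not address a misspecified prior.

The coupling also gives inference for all arms, including unselected ones. Let $Z_t'$ be independent standard normals, included in the learner's seed, and put $W_t^\pm=W_t\pm s_tZ_t'$. Run any bandit algorithm on the $W_t^+$, and define
$$H=\sum_t\frac{X_tX_t^\top}{2s_t^2},\qquad \widehat\theta=H^{-1}\sum_t\frac{X_tW_t^-}{2s_t^2}.$$

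**Corollary 8 (Confidence intervals for all arms).** *Up to the error (7), on the event that $H$ is invertible, $\widehat\theta$ has law $\mathcal N(\theta_\star,H^{-1})$ conditionally on all the actions.*

*Proof.* Under $\mathbb G$, the actions are functions of the variables $Z_t+Z_t'$ and the algorithm's own randomness. These are independent of the variables $Z_t-Z_t'$. ∎

Each arm therefore has the usual fixed-design interval of width proportional to $\|X_{k,t}\|_{H^{-1}}$. The factor $\sqrt{d\log T}$ of self-normalized bounds is absent.

The proof of Theorem 5 has three parts. Section 5.1 shows that the reserve is not exhausted. Section 5.2 removes the bias of clipping, and Section 5.3 propagates the invariant.

### 5.1 A Potential for the Reserve

During round $t$, define
$$\Phi=\operatorname{tr}\big(\gamma\,\Sigma_{t-1}D^{-1}\big)^\Lambda.$$
Replacing $\Sigma_{t-1}$ by $\Sigma_t$ at the end of the round can only decrease $\Phi$.

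**Lemma 9 (Drift of the potential).** *Suppose $\Phi\le e^\Lambda$ and (4) hold before a step. If the step is Absorb, suppose also that $\mathbb E r_t^2\le1+2\gamma$ given the past. Then $D^+\succ0$, the condition of Lemma 3 holds for Absorb, and $\mathbb E\Phi^+\le\Phi+1$ given the past.*

*Proof.* Change coordinates so that $\Sigma_{t-1}=I$. Then $\|x\|_2^2=\ell$, and $v=bx$ for some $b\in[1-\ell,1]$. The bound on $\Phi$ gives $D\succeq(\gamma/e)I$. Thus $\tilde U=D^{-1/2}U$ satisfies
$$\|\tilde U\|^2\le v^\top D^{-1}v+x^\top Dx\le11\Lambda\ell/\gamma.$$

Both steps have the form $D^+=D+UCU^\top$ with a symmetric $2\times2$ matrix $C$. We claim that
$$\|C\|\le\frac1{L^2\ell},\qquad \mathbb E\|C\|\le5,\qquad \mathbb EC\succeq\operatorname{diag}(1.9\gamma,\,-0.6/\gamma). \tag{8}$$
For Release, this follows from (6), from $\bar\omega\ge\omega\ge1$, and from $2|z_1z_2|\le2\gamma z_1^2+z_2^2/(2\gamma)$.

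For Absorb, $\|C\|\le h^2\le(2Lu_t)^2=1/(L^2\ell)$. The rare branch contributes $\varrho\,\mathbb Eh^2\le5L^{-1/2}$ to the expected norm. In the other branch $\|C_r\|\le r^2+3$ and $\mathbb E(c'-r^2)\ge4\gamma$, so $\mathbb EC_r\succeq\operatorname{diag}(2\gamma,-1/(2\gamma))$. This proves (8). It also gives $h^2\|\tilde U\|^2<1$, which is the condition of Lemma 3.

Put $Z=\tilde UC\tilde U^\top$, so that $D^+=D^{1/2}(I+Z)D^{1/2}$. By (8),
$$\|Z\|\le\frac{11\Lambda}{\gamma L^2}\le\frac1{2\Lambda},\qquad \mathbb EZ^2\preceq\frac{55\Lambda}{\gamma L^2}\,\tilde U\tilde U^\top.$$
In particular $D^+\succ0$, and
$$\mathbb E[Z-2\Lambda Z^2]\succeq\gamma D^{-1/2}xx^\top D^{-1/2}-\gamma^{-1}D^{1/2}xx^\top D^{1/2}.$$

The Lieb–Thirring inequality states that $\operatorname{tr}(B^{1/2}AB^{1/2})^\Lambda\le\operatorname{tr}(B^\Lambda A^\Lambda)$ for positive semidefinite $A$ and $B$. Taylor's theorem gives $(I+Z)^{-\Lambda}\preceq I-\Lambda Z+2\Lambda^2Z^2$. Together these yield
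$$\mathbb E\Phi^+-\Phi\le\Lambda\,x^\top(\gamma D^{-1})^\Lambda\big(\gamma^{-1}D-\gamma D^{-1}\big)x\le\Lambda\ell\le1,$$
because $z^{\Lambda-1}-z^{\Lambda+1}\le1$ for all $z>0$. ∎

### 5.2 Removing the Bias of Clipping

For the analysis, *kill* the process at the first step before which $\Phi>e^\Lambda$ or (4) fails. While it is alive, let $\beta_t$ be the conditional mean of the clipped residual minus $\mu-x^\top m$. After killing, put $\beta_t=0$.

By (4), $|\mu-x^\top m|\le u_t/2$. Hence
$$|\beta_t|\le\mathbb E\big[(|\eta_t|/\tau_t-u_t/2)_+\mid\mathcal F_t\big]\le\min\big\{2/u_t,\ (\nu/\sigma)^q(2/u_t)^{q-1}\big\}.$$
The first bound gives $|\beta_t|\le\sqrt\gamma/2$. Since $(2/u_t)^2=16L^4\ell_t\le1/N$, the second bound and Lemma 4 give, on every path,
$$\frac2\gamma\sum_t\beta_t^2\le\frac{32L^4}{\gamma}(\nu/\sigma)^{2q}N^{2-q}\sum_t\ell_t\le\frac{\Delta^2}2. \tag{9}$$

Define a law $\mathbb Q$ by biasing each $\xi_t$ to have conditional mean $-\beta_t$, independently of $Y_t$. All other conditional laws are unchanged. While the process is alive,
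$$\mathbb E_{\mathbb Q}[x^\top m+r_t\mid\mathcal F_t]=\mu,\qquad \mathbb E_{\mathbb Q}[r_t^2\mid\mathcal F_t]\le1+\gamma+8\Lambda\ell_t\le1+2\gamma. \tag{10}$$
The second bound uses the fact that clipping does not increase variance.

The one-step likelihood ratio of $\mathbb P$ to $\mathbb Q$ has conditional second moment $(1-\beta_t^2/\gamma)^{-1}\le\exp(2\beta_t^2/\gamma)$ under $\mathbb Q$. By (9), $\chi^2(\mathbb P\|\mathbb Q)\le e^{\Delta^2/2}-1\le\Delta^2$. The Cauchy–Schwarz inequality gives
$$|\mathbb P(F)-\mathbb Q(F)|\le\Delta\sqrt{\mathbb Q(F)}. \tag{11}$$

### 5.3 Proof of Theorem 5

At each stage consider two measures on pairs (transcript so far, $\vartheta$).

- The sub-probability measure $\rho$ is obtained by running the filter under $\mathbb Q$, discarding killed paths, and drawing $\vartheta\sim\mathcal N(m,D)$.
- The probability measure $\pi$ is obtained by drawing the transcript from $\mathbb G$ and then $\vartheta\sim\mathcal N(\theta_\star,\Sigma)$.

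We track the excess $\mathsf e=\|(\rho-\pi)_+\|_1$. Initially $\mathsf e\le e^{-\Lambda}$, by the choice of $\Sigma_0$. Killing does not increase $\mathsf e$. Neither does applying the same Markov kernel to both measures, which is what Release does.

Consider Absorb, conditionally on a past that is alive. Because $\mathcal O_y$ is affine in $y$, (10) and Lemma 3 give
$$\big\|\mathbb E_{\mathbb Q}[\mathcal N(m^+,D^+)\mid\mathcal F_t]-\mathcal O_\mu\mathcal N(m,D)\big\|_1\le4e^{-\Lambda}.$$
The unknown noise law has dropped out at this point. By Lemma 2(b), the new $\rho$ is within $5e^{-\Lambda}$ of $\mathcal M\rho$. By both parts of Lemma 2, the new $\pi$ is within $2e^{-\Lambda}$ of $\mathcal M\pi$. The kernel $\mathcal M$ is the same in both cases, since it depends only on the transcript and $\theta_\star$. Therefore $\mathsf e\le8Te^{-\Lambda}$ throughout.

It remains to bound the probability of killing. If (4) fails, a draw from $\mathcal N(m,D)$ satisfies $|x^\top\vartheta-\mu|>\sqrt{2\Lambda\ell}$ with probability at least $1/2$. Under $\pi$ this event has probability at most $2e^{-\Lambda}$. So the probability of being killed through (4) at a given step is at most $2(8T+2)e^{-\Lambda}$, and there are at most $2T$ steps.

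Initially $\Phi\le d$. Lemma 9 and Markov's inequality for the stopped process bound the probability of being killed through $\Phi$ by $(d+2T)e^{-\Lambda}$.

Adding these terms gives
$$\mathbb Q(F)\le\mathbb G(F)+60dT^2e^{-\Lambda}\le\mathbb G(F)+\delta.$$
The same inequality for the complement shows that $|\mathbb Q(F)-\mathbb G(F)|\le\delta$. Now (7) follows from (11), and the count of exceptional rounds is Lemma 4. ∎

## 6 Conclusion

A linear bandit with martingale noise can be coupled with a hypothetical Gaussian bandit at almost no cost in variance. The tails of the noise determine the number of exceptional rounds, and Theorems 5 and 6 identify that number up to logarithmic factors. Guarantees proved for Gaussian noise then carry over to the standard noise model.

The result has limits. The variance bound must be known, and the contexts may not depend on the real rewards. The powers of the logarithms are large, so no claim of practical efficiency is made. Theorem 6 concerns coupling rather than regret. It remains open whether finite-variance martingale noise forces more than $\tilde O(\sqrt{dT})$ regret.

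## Appendix A. Missing Proofs

### A.1 Proof of Lemma 2

(a) Let $p=\mathcal N(\theta_\star,\Sigma)$. Then $(\mu-x^\top\vartheta)p=v^\top\nabla p$. Integration by parts in $j$ gives
$$\mathcal O_\mu p(\vartheta)=\int p(\vartheta-jv)\,\kappa(dj).$$
Put $z=x^\top(\vartheta-\theta_\star)/\sqrt\ell$, which is standard normal under $p$. Let $\mathrm{He}_n$ be the Hermite polynomials and $b_n$ the moments of $\kappa$. Then
$$\frac{\mathcal O_\mu p}{p}=\int e^{j\sqrt\ell z-j^2\ell/2}\,\kappa(dj)=\sum_n\frac{b_n\ell^{n/2}}{n!}\mathrm{He}_n(z).$$

The ratio $\mathcal N(\theta_\star,\Sigma-cvv^\top)/p$ is a bounded function of $z$. It has the same expansion with $b_n$ replaced by $b_n'$, the $n$-th derivative of $e^{-cz^2/2}$ at zero. By Lemma 1, $b_n=b_n'$ for $n\le\Lambda$. Also $|b_n|\le2\Lambda^{2n}$ and $|b_n'|\le\sqrt{n!}$. By orthogonality, the squared $L^2(p)$ distance between the two ratios is at most
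$$\sum_{n>\Lambda}(8\Lambda^{4n}+2)\ell^n\le e^{-2\Lambda}.$$
The Cauchy–Schwarz inequality gives (a).

(b) Define $\mathcal M$ by (3) with $y=\mu$, clipping $\mu-x^\top\vartheta$ to $[-\Lambda^{-6}/2,\Lambda^{-6}/2]$. The weights are nonnegative because $|\kappa_1|\le3$ and $\kappa_0$ has density at least $\frac32\Lambda^{-6}$ on $J$. They integrate to one. For $\vartheta\sim\mathcal N(m,D)$,
$$\|(\mathcal O_\mu-\mathcal M)\mathcal N(m,D)\|_1\le6\Lambda^2\,\mathbb E\big(|x^\top\vartheta-\mu|-\Lambda^{-6}/2\big)_+.$$
Under (4), the absolute mean and the standard deviation of $x^\top\vartheta-\mu$ are at most $\sqrt{8\Lambda}\,L^{-3}$. The Gaussian tail bound makes the right side at most $e^{-\Lambda}$. ∎

### A.2 Proof of Lemma 3

Write $\bar z=z/h$. On $\mathcal B$, uniformly in $j\in J$,
$$E_j=1+\frac{j\bar z_1}{h}+\frac{j^2(\bar z_1^2-1)}{2h^2}+O(\Lambda^8h^{-3}).$$
Insert the moments of $\kappa_0$ and $\kappa_1$, and use $(1+|r|)/h=1/L$. This gives
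$$\frac f\varphi=1+\frac{r\bar z_1}{h}+\frac{c'(\bar z_1^2-1)-2\bar z_1\bar z_2}{2h^2}+O(\Lambda^{11}L^{-3}). \tag{12}$$

In the variable $\bar z$, the density $g$ has mean $a=(r/h,0)$ and covariance $I+\Xi$, where $\Xi=C_r/h^2$. Here $\|a\|_2\le1/L$ and $\|\Xi\|\le3/L^2$. Expanding the Gaussian density on $\mathcal B$ gives
$$\frac g\varphi=1+a^\top\bar z+\frac12\big\{\bar z^\top(\Xi+aa^\top)\bar z-\operatorname{tr}(\Xi+aa^\top)\big\}+O(\Lambda^2L^{-3}).$$
The explicit terms agree with (12). Thus $|f/g-1|=O(\Lambda^{11}L^{-3})\le\varrho/2$ on $\mathcal B$.

Since $\int\kappa_1=0$, one may replace $E_j$ by $E_j-1$ in the second integral defining $f$. It follows that $|f|\le2e^{\|\bar z\|_2}\varphi$ everywhere. Gaussian tail bounds then show that $|f|$ and $g$ each have mass at most $e^{-\Lambda}$ outside $\mathcal B$.

Because $\int f=1$, the nonnegative function $\{f-(1-\varrho)g\}\mathbf 1_{\mathcal B}$ has mass within $2e^{-\Lambda}$ of $\varrho$. If $\bar f$ is its normalization, then
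$$\|(1-\varrho)g+\varrho\bar f-f\|_1\le4e^{-\Lambda}. \tag{13}$$

Now put $p=\mathcal N(m,D)$ and $p_0=\mathcal N(m,D-h^2UU^\top)$. Define the $L^1$ contraction
$$\mathcal T\psi(\vartheta)=\int p_0(\vartheta-Uz)\,\psi(z)\,dz.$$
Then $p=\mathcal T\varphi$. A shift of $\psi$ by $(j,0)$ shifts $\mathcal T\psi$ by $jv$. Integration by parts gives $w^\top\nabla p=\mathcal T(\partial_2\varphi)$. Moreover,
$$(y-x^\top\vartheta)p=rp+w^\top\nabla p.$$
These identities show that $\mathcal O_yp=\mathcal Tf$.

The first branch of Absorb produces $\mathcal Tg$, and the second produces $\mathcal T\bar f$ on average. Apply $\mathcal T$ to (13). ∎

### A.3 Proof of Lemma 4

Let $v=\Sigma_{t-1}x$. Absorb subtracts $(1-6\gamma)vv^\top$ from $\Sigma$. Release uses the vector $(1-c\ell)v$, and $\omega^{-1}\le(1+29\gamma)^{-1}\le1-14\gamma$. Hence
$$\Sigma_{t-1}-cvv^\top\preceq\Sigma_t\preceq\Sigma_{t-1}-\gamma vv^\top.$$
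By the Sherman–Morrison formula,
$$\Sigma_{t-1}^{-1}+\gamma xx^\top\preceq\Sigma_t^{-1}\preceq\Sigma_{t-1}^{-1}+xx^\top. \tag{14}$$
Since $\det\Sigma_t\le(1-\gamma\ell_t)\det\Sigma_{t-1}$,
$$\gamma\sum_t\ell_t\le\log\frac{\det\Sigma_0}{\det\Sigma_T}\le d\log\Big(1+\frac{Te^{2\Lambda}x_{\max}^2\theta_{\max}^2}{\sigma^2}\Big)\le3d\Lambda.$$
A round with $\tau_t>\sigma$ has $\ell_t=1/M$. There are at most $3d\Lambda M/\gamma\le dNL^7$ such rounds.

For the second claim, maintain a matrix $B$, initially $\Sigma_0^{-1}$. Put $t$ in $\mathcal A$ if some arm $X$ has $M\|X\|_{B^{-1}}^2>\sigma^2$. Play the first such arm, and add $\gamma XX^\top/(M\|X\|_{B^{-1}}^2)$ to $B$. This rule uses only the contexts.

By (14) and induction, $B\preceq\Sigma_t^{-1}$ after every round. Therefore $\tau_t=\sigma$ outside $\mathcal A$. Each round in $\mathcal A$ multiplies $\det B$ by $1+\gamma/M$, so $|\mathcal A|\le6d\Lambda M/\gamma\le dNL^7$. ∎

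### A.4 Proof of Theorem 6

Set
$$p=\min\Big\{\frac1{100\sqrt d},\ \Big(\frac\nu{20\sigma}\Big)^qN^{1-q/2}\Big\},$$
and draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_d$. Each reward of the $i$-th basis vector is independently $20\varepsilon_i\sigma\sqrt N$ with probability $p/(4N)$, and zero otherwise.

Thus $\theta_{\star,i}=5\varepsilon_i\sigma p/\sqrt N$, and $\|\theta_\star\|_2\le\sigma$. The noise has variance at most $100\sigma^2p\le\sigma^2$. Its $q$-th absolute moment is at most $(20\sigma\sqrt N)^qp/(4N)\le\nu^q$. So (1) holds for every choice of signs.

More than $d/2$ coordinates have at least $2N$ rounds outside $\mathcal A$. Select an odd number $n\ge d/4$ of them. For each, guess $\varepsilon_i$ by the sign of the average of its hypothetical rewards. Let $S$ be the number of correct guesses.

Under the Gaussian target, each average has variance at most $\sigma^2/N$. The guesses are independent, and each is correct with probability at least $\Pr\{\mathcal N(0,1)\le5p\}\ge\frac12+p$.

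In the actual experiment, a coordinate shows a nonzero reward with probability at most $p$. Given all the data, the signs of the other coordinates are independent and uniform. Hence, for any randomized map, $S$ is stochastically dominated by $\operatorname{Bin}(n,\frac12+\frac p2)$.

Let $\psi(u)=\Pr\{\operatorname{Bin}(n,u)>n/2\}$. For $|u-\frac12|\le p$, Stirling's formula and $np^2\le10^{-4}$ give
$$\psi'(u)=n\binom{n-1}{(n-1)/2}\{u(1-u)\}^{(n-1)/2}\ge c_1\sqrt n$$
for an absolute constant $c_1>0$. The probabilities of $\{S>n/2\}$ in the two experiments therefore differ by at least $c_1p\sqrt d/4$. This is an average over the signs, so the same difference occurs for some fixed sign vector. ∎

### A.5 Proof of Theorem 7

(a) Take $\epsilon=1$, $\delta=T^{-2}$ and $s^2=2\sigma^2$. For $q>2$, choose
$$N=1+\{L^6d(\nu/\sigma)^{2q}\}^{1/(q-2)}.$$
For $q=2$, compute $\Lambda$ with $\nu$ in place of $\sigma$, and run the filter with $N=1$ and $\sigma^2=L^3\sqrt d\,\nu^2$. In both cases $\Delta\le1$.

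Play the prescribed arms on $\mathcal A$. On the other rounds use the staged algorithm of Auer (2002) and Chu et al. (2011), whose short analysis under $\mathbb G$ is recalled here.

Each stage $i\le I:=\lceil\log_2(2T)\rceil$ has its own ridge estimator, with regularizer $s^2/\theta_{\max}^2$ and regularized Gram matrix $V_i$. The width of an arm $X$ is $\beta s\|X\|_{V_i^{-1}}$, where $\beta=1+\sqrt{2\log(2KTI/\delta)}$. A round proceeds through the stages as follows.

- If a surviving arm has width above $2^{-i}$, play it and record its hypothetical reward in stage $i$ only.
- Otherwise, delete the arms whose estimates are more than $2^{1-i}$ below the best survivor, and continue.
- After the last stage, play any survivor.

The design of stage $i$ depends only on the contexts and on rewards recorded in earlier stages. Under $\mathbb G$ its noise is therefore independent Gaussian given that design. So all widths bound the estimation errors with probability at least $1-\delta$. On this event the best arm always survives, and arms entering stage $i$ have gap at most $2^{3-i}$.

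The elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that $\sum_t\min\{1,\|z_t\|_{V_{t-1}^{-1}}^2\}\le2\log(\det V_T/\det V_0)$ when $V_t=V_{t-1}+z_tz_t^\top$. It bounds the number $n_i$ of plays in stage $i$ by $2d\Lambda\max\{1,4^i\beta^2s^2\}$. Hence the regret outside $\mathcal A$ is at most
$$2+\sum_i2^{3-i}n_i\le2+16d\Lambda+8\beta s\sqrt{2d\Lambda IT}.$$

By (7), this bound fails under $\mathbb P$ with probability at most $2\delta+\sqrt{2\delta}\le4/T$. That event adds at most $8$ to the expected regret. The rounds in $\mathcal A$ add at most $2dNL^7$.

(b) Take $\delta=1/T$ and $N=\tilde O(1)$ with $\Delta\le1/T$. Under $\mathbb G$, the rounds outside $\mathcal A$ are a Gaussian instance, which can be padded to length $T$ with zero contexts. Their expected regret is at most $\bar R$. The regret is a function of the transcript bounded by $2T$, so passing to $\mathbb P$ adds $O(1)$. The rounds in $\mathcal A$ add $\tilde O(d)$.

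(c) Run the filter with $\epsilon=1$, $\theta_{\max}=dT$ and $N=\tilde O(1)$, so that the total variation error is at most $1/(dT^2)$ whenever $\|\theta_\star\|_2\le\theta_{\max}$. The regret is at most $2T\|\theta_\star\|_2$, and
$$\mathbb E\big[\|\theta_\star\|_2\mathbf 1\{\|\theta_\star\|_2>dT\}\big]\le1/T.$$
Thus the Bayesian regrets under $\mathbb P$ and $\mathbb G$ differ by $O(1)$.

Under $\mathbb G$, `LinTS` samples from the exact posterior $\mathcal N(\bar\theta_t,\Gamma_t)$, where $\Gamma_t=(I+\sum_{i<t}X_iX_i^\top/s_i^2)^{-1}$. The played context $X_t$ and the optimal context $X_t^\star$ have the same conditional law. As in Russo and Van Roy (2014), the expected regret of round $t$ is therefore
$$\mathbb E\big[X_t^{\star\top}(\theta_\star-\bar\theta_t)\big]\le\sqrt{2\log(2KT)}\ \mathbb E\|X_t\|_{\Gamma_t}+1/T,$$
by a Gaussian tail bound over the $K$ arms.

Always $\|X_t\|_{\Gamma_t}\le1$. Put $\iota=\log(1+T/\sigma^2)$. The elliptical potential lemma gives $\sum_t\min\{1,\|X_t\|_{\Gamma_t}^2/s_t^2\}\le2d\iota$. Separate the exceptional rounds, the rounds with $\|X_t\|_{\Gamma_t}>s_t$, and the rest. The Cauchy–Schwarz inequality then gives
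$$\sum_t\|X_t\|_{\Gamma_t}\le dNL^7+2d\iota+2\sigma\sqrt{dT\iota}.$$
This proves (c). ∎

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, 2002.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

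W. Kim. Adaptive data augmentation for Thompson sampling. arXiv:2506.14479, 2025.

X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.

J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: Splitting a single data point. *JASA*, 2025.

Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 1974.

S. Praharaj, C.-Y. Chang, K. Khamaru and K. W. Zhang. Bandit simulation for average reward inference. arXiv:2606.00913, 2026.

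D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

H. Shao, X. Yu, I. King and M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.

I. Shomorony and A. S. Avestimehr. Worst-case additive noise in wireless networks. *IEEE Transactions on Information Theory*, 2013.

B. Xue, G. Wang, Y. Wang and L. Zhang. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. *IJCAI*, 2020.
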